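# Random linear perturbations do not improve the $\varepsilon^{-2}$ oracle complexity of nonconvex optimization with Lipschitz gradients, even in polylogarithmic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of proximal gradient methods on nonconvex problems is usually derived from the Kurdyka–Łojasiewicz (KL) property with exponent 1/2, which is generic under linear perturbations. We ask whether such perturbations make stationary points cheap to compute. For smooth objectives with $L$-Lipschitz gradient and optimality gap $\Delta$, we prove that they do not. Whatever the distribution of the linear perturbation, every randomized algorithm with a local oracle needs $\Omega(L\Delta/\varepsilon^2)$ queries on some objective to find an $\varepsilon$-stationary point of its perturbation, already in dimension $O(\log^4(L\Delta/\varepsilon^2))$. The order is optimal, and with high probability the perturbed objective has a single stationary point, a nondegenerate minimizer. With one more logarithmic factor in the dimension, the bound holds for all random $C^2$ perturbations of sufficiently small curvature. We also show that the dimension has to grow. For composite problems in $\mathbb R^n$ with a Gaussian linear term, bounded runs of the inexact proximal gradient algorithm with extrapolation need $e^{O(n)}\log(1/\varepsilon)$ iterations in expectation when the other parameters are fixed. This upper bound needs no KL assumption.

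**Keywords:** Nonconvex minimization; Proximal gradient algorithm; Kurdyka–Łojasiewicz exponent; Smoothed analysis; Oracle complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F_b(x):=f(x)+g(x)-\langle b,x\rangle, \tag{1}$$

where $f$ has an $L$-Lipschitz gradient and need not be convex, $g$ is proper, closed and convex, and $b$ is a random vector, called the *tilt*. A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(b,\nabla f(x)+\partial g(x))\le\varepsilon$.

A standard method for (1) is the proximal gradient algorithm with extrapolation. Wen, Chen and Pong [2] proved its linear convergence under an error bound. Jia, Wu and Dong [1] allowed relative errors in the proximal step and, within the KL framework [3], obtained linear convergence when the KL exponent is 1/2. This exponent is known for many structured models [4]. It is also typical: semialgebraic problems have nondegenerate critical points for almost every tilt [5], and so do smooth problems by Sard's theorem.

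These results do not say when the linear rate begins. In the worst case, Carmon, Duchi, Hinder and Sidford [6] showed that finding an $\varepsilon$-stationary point takes a number of queries of order

$$K:=L\Delta/\varepsilon^2,$$

where $\Delta$ is the initial optimality gap. Their argument relies on gradients of size comparable to $\varepsilon$, so it gives no information about tilts much larger than $\varepsilon$. It also uses a dimension polynomial in $K$, so it is compatible with a bound of the form $\operatorname{poly}(n)\log(1/\varepsilon)$.

Smoothed analysis [7] asks whether such a bound holds when the objective is arbitrary and the perturbation is random. There are positive answers for gradient methods in zero-sum games [8] and for local max-cut on complete graphs [9]. Cortild and Cartis [10] obtained bounds logarithmic in $1/\varepsilon$ for gradient descent under Wishart perturbations, for objectives with additional structure such as radial monotonicity. This leads to our question: *for the general class (1), does the generic linear rate reduce the cost of finding a stationary point?*

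We show that it does in fixed dimension, and that the gain disappears entirely in polylogarithmic dimension.

* **Upper bound (Theorem 3.2).** For every $f$ and $g$ as above and almost every $b$, all bounded runs of the algorithm of [1] converge linearly. For Gaussian $b$, the expected number of iterations is $e^{O(n)}\log(1/\varepsilon)$ when the smoothness, gap, radius, noise level and algorithm parameters are fixed.
* **Lower bound (Theorem 3.7 and Corollary 3.8).** This is the main result, and it holds with $g=0$. For every distribution of $b$, every randomized local algorithm needs $\Omega(K)$ queries on some $f$ in dimension $O(\log^4K)$. For fixed $\eta>0$, it needs $\Omega(K^{1-\eta})$ queries in dimension $O(\log^2K)$. With high probability these problems have KL exponent 1/2 and a unique stationary point. Nonlinear perturbations of small curvature are covered at the cost of a factor $\log K$ in the dimension.

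To our knowledge, even for $b=0$ the bound $\Omega(K)$ was known for randomized algorithms with access to function values only in dimension polynomial in $K$. In fixed dimension, faster algorithms and smaller lower bounds are known [11–13]. The lower bound of [14] for Polyak–Łojasiewicz functions is high dimensional and has no perturbation.

The proof has two parts. First, we replace the chain of length $K$ in [6] by a binary counter that uses only $O(\log K)$ of its variables at any point. Second, we realize each counter variable as an average of cosines with random phases. At a stationary point, this average responds to the force applied to it in nearly the same way for every tilt. The counter therefore keeps working at scales far below that of the perturbation.

Several ideas come from earlier work. Revealing one random vector per query is the method of [6, 15]. Geometric weights are familiar from hardness proofs for local search, see [16]. The traversal of our tree resembles that of [17], and cosines with random phases are used as features in [18].

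Section 2 collects definitions and two probabilistic lemmas. Section 3 proves the upper and lower bounds. Section 4 compares them for Gaussian tilts, and Section 5 concludes.

## 2 Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Definition 2.1** (KL exponent). A function $F$ has KL exponent $\theta$ at a stationary point $x^*$ if, for some $a>0$,
$$\operatorname{dist}(0,\partial F(x))\ge a(F(x)-F(x^*))^\theta$$
whenever $\|x-x^*\|<a$ and $F(x^*)<F(x)<F(x^*)+a$.

A $C^2$ function with $\nabla^2F(x^*)\succ0$ has exponent 1/2 at $x^*$. So does the auxiliary function $F(x)+\alpha\|x-w\|^2$ of [1] at $(x^*,x^*)$, for $\alpha>0$.

**Definition 2.2** (Local algorithm). A local algorithm generates query points $\hat x^1,\hat x^2,\dots$ for an unknown $f\in C^\infty(\mathbb R^n)$. Each $\hat x^k$ is a measurable function of a random seed, of the perturbation, and of the values and derivatives of all orders of $f$ at the earlier query points. The output counts as a query.

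In particular, the algorithm knows the perturbation exactly, and its computation between queries is unrestricted.

**Lemma 2.3** (Hoeffding [19]). *If $\bar X$ is the average of $m$ independent random variables with values in $[-1,1]$, then for $t>0$ each of the events $\bar X-\mathbb E\bar X\ge t$ and $\bar X-\mathbb E\bar X\le-t$ has probability at most $e^{-mt^2/2}$.*

For $\kappa\in[0,1/2]$, let $U(\psi,\kappa)$ be the unique solution $u$ of Kepler's equation

$$u+\kappa\sin u=\psi. \tag{2}$$

The map $U(\cdot,\kappa)$ is 2-Lipschitz, and $U(\psi+2\pi,\kappa)=U(\psi,\kappa)+2\pi$.

**Lemma 2.4.** *Let $A\ge1$, and let $\psi_1,\dots,\psi_m$ be independent and uniform modulo $2\pi$. With probability at least $1-(A+1)e^{-m/(32A^2)}$,*

$$\frac Am\sum_{i=1}^m\cos U(\psi_i,\kappa)\ge\frac{A\kappa}2-\frac12\qquad\text{for all }\kappa\in[0,1/2]. \tag{3}$$

*Proof.* The substitution (2) gives the classical mean value
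$$\mathbb E\cos U(\psi_i,\kappa)=\frac1{2\pi}\int_0^{2\pi}\cos u\,(1+\kappa\cos u)\,du=\frac\kappa2.$$
Apply Lemma 2.3 with $t=1/(4A)$ at each multiple of $1/(2A)$ in $[0,1/2]$. There are at most $A+1$ such points. Since
$$\partial_\kappa\cos U=\frac{\sin^2U}{1+\kappa\cos U}\ge0,$$
we may round any $\kappa$ down to one of them. Rounding lowers $\kappa/2$ by at most $1/(4A)$, and (3) follows. $\square$

## 3 Algorithm and complexity analysis

### 3.1 The inexact proximal gradient algorithm under a random tilt

In this subsection, $L\ge1$, and $l\in[0,L]$ is such that $f+\frac l2\|\cdot\|^2$ is convex. We recall the method of [1].

> **Algorithm 1** (inexact proximal gradient algorithm with extrapolation)
>
> Choose $\nu\ge0$ and $\beta_k\in[0,\bar\beta]$ with $\gamma:=1-2\nu/L-(1+l/L)\bar\beta^2>0$. Take $x^{-1}=x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:
>
> **Step 1.** Set $y^k=x^k+\beta_k(x^k-x^{k-1})$.
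>
> **Step 2.** Find $x^{k+1}$ and $\xi^{k+1}\in\partial g(x^{k+1})$ such that $d^{k+1}:=\xi^{k+1}+L(x^{k+1}-y^k)+\nabla f(y^k)-b$ satisfies
> $$|\langle d^{k+1},x^{k+1}-x^k\rangle|+\|d^{k+1}\|^2\le\nu\|x^{k+1}-x^k\|^2.$$

Put $\alpha=L/2-\nu-\gamma L/4$ and
$$V_k=F_b(x^k)+\alpha\|x^k-x^{k-1}\|^2,\qquad \rho_k=4L\big(\|x^k-x^{k-1}\|^2+\|x^{k-1}-x^{k-2}\|^2\big)^{1/2}.$$
The next lemma is a version of [1, Lemmas 3.2 and 3.3] with explicit constants.

**Lemma 3.1.** *For $k\ge1$,*

$$V_{k-1}-V_k\ge\frac{\gamma\rho_k^2}{64L},\qquad 0\le V_k-F_b(x^k)\le\frac{\rho_k^2}{32L},\qquad\|\nabla f(x^k)+\xi^k-b\|\le\rho_k. \tag{4}$$

*Proof.* Expand $f$ at $y^k$, bounding $f(x^{k+1})$ from above with constant $L$ and $f(x^k)$ from below with constant $l$. Together with the subgradient inequality for $\xi^{k+1}$ and Step 2, this gives
$$F_b(x^{k+1})\le F_b(x^k)+\tfrac{L+l}2\bar\beta^2\|x^k-x^{k-1}\|^2-\big(\tfrac L2-\nu\big)\|x^{k+1}-x^k\|^2.$$
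The first claim follows. The second holds because $0<\alpha\le L/2$. Since $\sqrt\nu\le L$, the norm in the third is at most
$$\|d^k\|+2L\|x^k-y^{k-1}\|\le3L\|x^k-x^{k-1}\|+2L\|x^{k-1}-x^{k-2}\|\le\rho_k.\qquad\square$$

In particular, if $F_b(x^0)-\inf F_b\le\Delta$, then Algorithm 1 finds an $\varepsilon$-stationary point within $1+64K/\gamma$ iterations. In fixed dimension, a random tilt improves this bound exponentially.

**Theorem 3.2.** *Let $f$ and $g$ be as in (1).*

*(i) Let $b\sim\mathcal N(\bar b,\sigma^2I/n)$, $D>0$ and $0<\varepsilon<\sigma$. There is a random variable $Y=Y(b)$ with*
$$\mathbb EY\le\frac{513}\gamma\Big[34\Big(1+\frac{LD}\sigma\Big)\Big]^n\Big\lceil\log_2\frac\sigma\varepsilon\Big\rceil$$
*such that, in every run of Algorithm 1 contained in $\{\|x\|\le D\}$, the number of indices $k\ge1$ for which $x^k$ is not $\varepsilon$-stationary is at most*
$$Y+\frac{64L}{\gamma\sigma^2}\Big(F_b(x^0)-\inf_{\|x\|\le D}F_b(x)\Big).$$

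*(ii) For Lebesgue almost every $b$, every bounded run converges R-linearly to a stationary point.*

*Proof.* (i) We use the normal map
$$X(\zeta)=\operatorname{prox}_{g/L}(\zeta),\qquad\Phi(\zeta)=\nabla f(X(\zeta))+L(\zeta-X(\zeta)).$$
The maps $X$ and $I-X$ are nonexpansive, so $\Phi$ is $2L$-Lipschitz. Since $L(\zeta-X(\zeta))\in\partial g(X(\zeta))$,

$$F_b(X(\zeta'))\ge F_b(X(\zeta))-\|\Phi(\zeta)-b\|\,\|\zeta'-\zeta\|-\tfrac L2\|\zeta'-\zeta\|^2. \tag{5}$$

The points $\zeta^k=x^k+\xi^k/L$ satisfy $X(\zeta^k)=x^k$ and $\|\Phi(\zeta^k)-b\|\le\rho_k$.

Fix $\rho\in(0,\sigma]$ and list the indices with $\rho/2<\rho_k\le\rho$. Keep the first one and every $M$th one after it, where $M=\lceil512/\gamma\rceil$. For kept indices $k<k'$, (4) gives $V_k-V_{k'}>2\rho^2/L$. If $\|\zeta^k-\zeta^{k'}\|\le\rho/L$, then (4) and (5) would give $V_k-V_{k'}\le(\frac32+\frac1{32})\rho^2/L$. Hence the balls of radius $\rho/(2L)$ around the kept points are disjoint. They lie in
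$$S_\rho(b)=\{\zeta:\|X(\zeta)\|\le D+\sigma/L,\ \|\Phi(\zeta)-b\|\le2\rho\}.$$
With $\mathrm v_n$ denoting the volume of the unit ball, the list therefore has length at most
$$Y_\rho:=\frac{M\operatorname{vol}S_\rho(b)}{\mathrm v_n(\rho/(2L))^n}.$$
This quantity does not depend on the run.

If $\zeta\in S_\rho(b)$, then $\|L\zeta+\nabla f(0)-b\|\le R:=2LD+4\sigma$. Let $\phi$ be the density of $b$, and let $\phi^*(y)=\sup_{\|y'-y\|\le R}\phi(y')$. Fubini's theorem gives
$$\mathbb E\operatorname{vol}S_\rho(b)\le\mathrm v_n(2\rho/L)^n\int\phi^*.$$
For $\|y'-y\|\le R$ we have
$$\|y'-\bar b\|^2\ge\frac{\|y-\bar b\|^2}{1+R^2/\sigma^2}-\sigma^2,$$
and so $\int\phi^*\le[e(1+R^2/\sigma^2)]^{n/2}$. Consequently

$$\mathbb EY_\rho\le513\gamma^{-1}[34(1+LD/\sigma)]^n. \tag{6}$$

Let $Y$ be the sum of $Y_{2^{-i}\sigma}$ over $0\le i<\lceil\log_2(\sigma/\varepsilon)\rceil$. The indices with $\rho_k>\sigma$ are counted by the first inequality in (4). This proves (i).

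(ii) By (6), for almost every $b$ we have $\sum_i2^{-i}Y_{2^{-i}\sigma}<\infty$ for all integers $D$. By Rademacher's theorem and the area formula [20], almost every $b$ also has the property that $\Phi$ is differentiable, with invertible derivative, at every point of $\Phi^{-1}(b)$.

Fix such a $b$ and a bounded run. Then $\sum_k\rho_k<\infty$, so $x^k\to x^*$ and $\zeta^k\to\zeta^*$ with $\Phi(\zeta^*)=b$. Thus $x^*=X(\zeta^*)$ is stationary, and $\|\zeta^k-\zeta^*\|=O(\rho_k)$. Applying (5) in both directions and then (4), we find that $V_k\downarrow F_b(x^*)$ and
$$V_k-F_b(x^*)=O(\rho_k^2)=O(V_{k-1}-V_k).$$
Hence $V_k-F_b(x^*)$, $\rho_k$ and $\|x^k-x^*\|$ decay geometrically. $\square$

### 3.2 A family of hard functions

Fix an integer $J\ge1$ and $\delta\in(0,1]$. For $0\le j\le J$, set
$$\delta_j=\max\{\delta,2^{-j/2}\},\qquad\mu_j=\delta_j/240,\qquad\mu=\delta/240.$$
Define weights by $w_0=1$ and $w_j=2(1+\delta_j)w_{j-1}$. Then

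$$2\le\frac{w_j}{w_{j-1}}\le4,\qquad\mu_j\sqrt{w_j}\ge\frac1{240},\qquad w_J\le12\cdot2^Je^{\delta J}. \tag{7}$$

Consider the complete binary tree with leaves at level 0 and root $o$ at level $J$. It has $N=2^{J+1}-1$ nodes. For a node $v$ at level $j$, write $w_v=w_j$ and $\mu_v=\mu_j$, and let $v^-$ and $v^+$ be its left and right children. Let $\operatorname{anc}(v)$ be the set of proper ancestors of $v$. Let $\operatorname{left}(v)$ consist of the left siblings of those nodes in $\{v\}\cup\operatorname{anc}(v)$ that are right children.

Fix a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Define three *gates* and a ramp by
$$s_i(z)=s(z-i)\quad(i=1,2,3),\qquad t(z)=\int_{-\infty}^zs(2u+3)s(9-2u)\,du.$$
Then $0\le t\le6$, $t'=1$ on $[-1,4]$, and $t$ is concave on $[-1,\infty)$.

For $z=(z_v)\in\mathbb R^N$, put $T_v=20\mu_vw_vt(z_v)$. At a leaf, set $\chi_v=1$ and $P_v=E_v=T_v$. At any other node, set

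$$\begin{aligned}
\chi_v&=s_1(z_v)+(1-s_1(z_v))\,s_3(z_{v^+}),\\
E_v&=2w_{v^-}s_2(z_v)+\chi_vT_v,\\
P_v&=(1-s_2(z_v))\big(P_{v^-}+s_3(z_{v^-})P_{v^+}\big)+E_v.
\end{aligned} \tag{8}$$

The *counter* is $P=P_o$. Unrolling the recursion gives

$$P=\sum_v\Gamma_vE_v,\qquad\Gamma_v=\prod_{u\in\operatorname{anc}(v)}(1-s_2(z_u))\prod_{u\in\operatorname{left}(v)}s_3(z_u). \tag{9}$$

The gates act in turn as $z_v$ rises from 0 to 4. The first makes the force on $z_v$ self-sustaining. The second switches off the descendants of $v$ and takes over their value. The third switches on the next node.

Each $z$ determines a path from the root to a leaf: from $v$, go to $v^-$ if $z_{v^-}\le3$, and to $v^+$ otherwise. A node is *live* at $z$ if it is the root or a child of a node on this path. Each level below the root has exactly one live left child and one live right child.

List the nodes as $v_1,\dots,v_N$ in post-order: left subtree, right subtree, then the node itself. Thus $v_N=o$.

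**Lemma 3.3.** *There is an absolute constant $B\ge1$ for which the following hold.*

*(i) We have $0\le P\le w_J$. All first and second partial derivatives that involve a node which is not live vanish, and*
$$0\le\partial_vP\le\tfrac B2w_v,\qquad|\partial_u\partial_vP|\le B\min\{w_u,w_v\}.$$

*(ii) If every live node satisfies*

$$z_v\ge\frac{\partial_vP(z)}{4\mu_vw_v}-1, \tag{10}$$

*then $z_o\ge4$.*

*(iii) If $z_{v_i}<1$ for all $i\ge k$, then $P(z)=P(z_{v_1},\dots,z_{v_k},0,\dots,0)$.*

*Proof.* (i) At level $j$ we have $0\le T_v\le\delta_jw_j/2$, and for $j\ge1$ this is at most $2\delta_jw_{j-1}=w_j-2w_{j-1}$. Induction in (8) gives $0\le P_v\le w_v$. In particular,
$$P_{v^-}+s_3(z_{v^-})P_{v^+}\le2w_{v^-}.$$
Thus the expression for $P_v$ in (8) is nondecreasing in each of $P_{v^\pm}$, $T_v$ and the gates occurring in it. The chain rule writes $\partial_vP$ as a sum of nonnegative terms. Keeping only the term from $T_v$, we obtain

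$$\partial_vP\ge20\mu_vw_v\,t'(z_v)\,\Gamma_v\chi_v\ge0. \tag{11}$$

Suppose first that no coordinate of $z$ equals 3, and let $u$ be a live node off the path. If $u$ is a right child, its sibling has coordinate below 3, so $\Gamma_v=0$ near $z$ on the whole subtree of $u$. If $u$ is a left child, then $z_u>3$. Near $z$, we then have $\Gamma_v=0$ for its proper descendants, and $E_u$ depends only on $z_u$. Hence, near $z$, the sum (9) runs over live nodes and involves only live coordinates.

A term $\Gamma_vE_v$ at level $j$ involves only coordinates of level at least $j-1$. It equals $w_j$ times a sum of at most three products of univariate functions of distinct coordinates. These functions take values in $[0,1]$, and their first two derivatives are bounded by an absolute constant. So a first or second derivative of $P$ that involves a coordinate of level $i$ has absolute value at most
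$$C\sum_{j\le\min\{i+1,J\}}w_j\le8Cw_i.$$
For general $z$, apply this to $z-\tau(1,\dots,1)$, which has the same path for small $\tau>0$, and let $\tau\downarrow0$.

(ii) Call $v$ *exposed* if $z_u\le2$ on $\operatorname{anc}(v)$ and $z_u\ge4$ on $\operatorname{left}(v)$. An exposed node is live and has $\Gamma_v=1$. We prove by induction on the level that every exposed node has $z_v\ge4$. This suffices, because the root is exposed.

Suppose that $v$ is exposed and $z_v<4$. By (10) and (11), $z_v\ge-1$, so $t'(z_v)=1$. If $v$ is a leaf or $z_v\ge2$, then $\chi_v=1$. Otherwise $v^-$ is exposed, so $z_{v^-}\ge4$ by induction. Then $v^+$ is exposed, so $z_{v^+}\ge4$, and again $\chi_v=1$. In all cases (11) gives $\partial_vP\ge20\mu_vw_v$. Now (10) gives $z_v\ge4$, a contradiction.

(iii) All gates of $v_k,\dots,v_N$ vanish on the stated set. For $i>k$, the coordinate $z_{v_i}$ can therefore enter (9) only through $\Gamma_{v_i}\chi_{v_i}T_{v_i}$. If $v_i$ is not a leaf, then $v_{i-1}$ is its right child, so $\chi_{v_i}=0$. If $v_i$ is a leaf, then $v_{i-1}\in\operatorname{left}(v_i)$, so $\Gamma_{v_i}=0$. $\square$

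We next place the $N$ counter variables in $\mathbb R^n$, where $n\ge(2J+1)m$. Choose $2J+1$ disjoint blocks of $m$ coordinates. Give one to the root. At each lower level, give one to all the left children and one to all the right children. Denote the block of $v$ by $I_v$. At every $z$, each block belongs to exactly one live node.

Let the phases $\omega_{v,i}$, $i\in I_v$, be independent and uniform on $[0,2\pi)$. Define

$$Z_v(x)=\frac{A_v}m\sum_{i\in I_v}\cos\Big(\frac{x_i}{r_v}+\omega_{v,i}\Big),\qquad A_v=\frac B{\mu_v},\qquad r_v=A_v\sqrt{\frac{w_v}m}. \tag{12}$$

Write $A=B/\mu$, so that $1\le A_v\le A$. The matrix $\nabla^2Z_v$ is diagonal, and

$$\|\nabla Z_v\|\le w_v^{-1/2},\qquad\|\nabla^2Z_v\|\le\frac{\mu_v}{Bw_v}. \tag{13}$$

Finally, set
$$h(x)=P\big((Z_v(x))_v\big),\qquad q(x)=\frac12\sum_{i=1}^na_ix_i^2,$$
where $a_i=\mu_v$ for $i\in I_v$, and $a_i=\mu$ outside the blocks. The hard function is $q-h$.

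**Lemma 3.4.** *For all phases, $h\in C^\infty$, $0\le h\le w_J$, and $\|\nabla^2(q-h)\|\le L_0:=12B+1$.*

*Proof.* Only the last claim needs proof. With sums over live nodes,
$$\nabla^2h=\sum_{u,v}\partial_u\partial_vP\,\nabla Z_u\nabla Z_v^{T}+\sum_v\partial_vP\,\nabla^2Z_v.$$
Distinct live nodes have disjoint blocks. By Lemma 3.3(i), (7) and (13), the block of the first sum that corresponds to levels $i$ and $j$ has norm at most $B2^{-|i-j|/2}$. The symmetric matrix of these bounds has row sums at most $12B$, which bounds the norm of the first sum. The second sum is diagonal, and its $i$th entry is at most $a_i/2$ in absolute value. Since $a_i\le1/240$, the claim follows. $\square$

### 3.3 Lower bound analysis

Put $\varepsilon_0=1/1200$. The next lemma is the central step. It shows that a perturbation chosen without knowledge of the phases cannot stop the counter.

**Lemma 3.5.** *Fix $p\in C^2(\mathbb R^n)$ with $\|\nabla^2p\|\le\mu/32$ everywhere, and let $F=q-h+p$. Let $M_p=N$ if $p$ is linear, and $M_p=e^{CJ^2}$ otherwise. With probability at least $1-M_p(A+1)e^{-m/(32A^2)}$ over the phases:*

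*(i) every $x$ with $\|\nabla F(x)\|\le\varepsilon_0$ satisfies $Z_o(x)\ge4$;*

*(ii) $F$ has exactly one stationary point $x^*$, and $\nabla^2F(x^*)\succeq\frac\mu4I$.*

*Proof.* We first define the good event. For a possible set $\mathcal L$ of live nodes and $\lambda\in[0,B/2]^{\mathcal L}$, put
$$\Psi_\lambda=q+p-\sum_{u\in\mathcal L}\lambda_uw_uZ_u.$$
By (13),

$$\nabla^2\Psi_\lambda\succeq\Big(\frac\mu2-\frac\mu{32}\Big)I\succeq\frac\mu4I. \tag{14}$$

Let $\tau=\varepsilon_0/(7\sqrt{w_J})$. Consider all triples $(\mathcal L,v,\bar\lambda)$ such that $v\in\mathcal L$, $\bar\lambda_v=0$, and the entries of $\bar\lambda\in[0,B/2]^{\mathcal L}$ are multiples of $\tau$. Since $w_J\le4^J$, there are at most
$$2^J(2J+1)(C2^J)^{2J}\le e^{C'J^2}$$
of them, with $C'$ absolute. For each triple, let
$$\bar x=\arg\min\Psi_{\bar\lambda},\qquad\psi_i=\omega_{v,i}-\frac{\partial_ip(\bar x)}{\mu_vr_v}\quad(i\in I_v).$$
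Because $\bar\lambda_v=0$, the point $\bar x$ does not depend on the phases of $v$. Conditionally on all other phases, the $\psi_i$ are therefore independent and uniform modulo $2\pi$.

The good event is that (3) holds, with $A_v$ in place of $A$, for every triple. If $p$ is linear, then $(\psi_i)$ is the same for all triples with the same $v$, so only $N$ conditions are involved. Lemma 2.4 gives the stated probability.

(i) Assume the good event, and let $\|\nabla F(x)\|\le\varepsilon_0$. Let $\mathcal L$ be the live set at $z=(Z_u(x))_u$, and put $\lambda_u=\partial_uP(z)/w_u$. Then $\lambda\in[0,B/2]^{\mathcal L}$ and $\nabla\Psi_\lambda(x)=\nabla F(x)$.

Fix $v\in\mathcal L$. Form $\bar\lambda$ by replacing $\lambda_v$ with zero and rounding the other entries down to multiples of $\tau$. By (7), $\sum_{u\in\mathcal L}\sqrt{w_u}\le7\sqrt{w_J}$, so (13) gives
$$\|\nabla\Psi_{\bar\lambda}(x)\|\le2\varepsilon_0+\lambda_v\sqrt{w_v}.$$
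Together with (14), this yields

$$\|\nabla p(x)-\nabla p(\bar x)\|\le\frac\mu{32}\|x-\bar x\|\le\frac18\big(2\varepsilon_0+\lambda_v\sqrt{w_v}\big). \tag{15}$$

Set $e=\nabla F(x)-\nabla p(x)+\nabla p(\bar x)$ and $u_i=x_i/r_v+\omega_{v,i}$. Since $v$ is the only live node with block $I_v$,
$$e_i=\mu_vx_i+\partial_ip(\bar x)+\frac{\lambda_vw_vA_v}{mr_v}\sin u_i\qquad(i\in I_v).$$
Divide by $\mu_vr_v$ and use $mr_v^2=A_v^2w_v$. The result is Kepler's equation
$$u_i+\kappa\sin u_i=\psi_i+\frac{e_i}{\mu_vr_v},\qquad\kappa=\frac{\lambda_v}B\in[0,1/2].$$
Thus $|u_i-U(\psi_i,\kappa)|\le2|e_i|/(\mu_vr_v)$. By (3) and the Cauchy–Schwarz inequality,
$$Z_v(x)\ge\frac{\lambda_v}{2\mu_v}-\frac12-\frac{2\|e\|}{\mu_v\sqrt{w_v}}.$$
By (15), $\|e\|\le\frac54\varepsilon_0+\frac18\lambda_v\sqrt{w_v}$. By (7), $\varepsilon_0\le\mu_v\sqrt{w_v}/5$. Hence
$$Z_v(x)\ge\frac{\lambda_v}{4\mu_v}-1.$$
This is (10). It holds for every live $v$, so Lemma 3.3(ii) gives $Z_o(x)\ge4$.

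(ii) The function $F$ is coercive, so it has a stationary point $x$. On $\{Z_o>3\}$ we have
$$h=2w_{J-1}+T(Z_o),\qquad T=20\mu_Jw_Jt,$$
and $T$ is concave on $[3,\infty)$. By (i), all stationary points lie in this set. By (14), $x$ is the unique minimizer of $\Psi=q+p-T'(Z_o(x))Z_o$.

If $x'\ne x$ were also stationary, concavity would give
$$F(x')-F(x)\ge\Psi(x')-\Psi(x)>0.$$
Exchanging $x$ and $x'$ gives a contradiction. Finally,
$$\nabla^2F(x)=\nabla^2\Psi(x)-T''(Z_o(x))\nabla Z_o(x)\nabla Z_o(x)^T\succeq\tfrac\mu4I.\qquad\square$$

**Lemma 3.6.** *Fix a perturbation and a local algorithm, and apply the algorithm to $q-h$. With probability at least $1-N^2e^{-m/(2A^2)}$, we have $Z_o(\hat x^k)<1$ for $k=1,\dots,N$.*

*Proof.* Condition on the seed, and put
$$h_k=P(Z_{v_1},\dots,Z_{v_k},0,\dots,0).$$
Consider the fictitious run in which the $k$th query is answered with the value and derivatives of $q-h_k$. Its $k$th query point $\tilde x^k$ depends only on the phases of $v_1,\dots,v_{k-1}$.

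Conditionally on those phases, for $i\ge k$ the number $Z_{v_i}(\tilde x^k)/A_{v_i}$ is an average of $m$ independent centered variables in $[-1,1]$. By Lemma 2.3 and a union bound, with the stated probability
$$Z_{v_i}(\tilde x^k)<1\qquad\text{for all }1\le k\le i\le N.$$
These inequalities persist near $\tilde x^k$, so $h=h_k$ near $\tilde x^k$ by Lemma 3.3(iii). By induction on $k$, the true run has the same first $N$ query points as the fictitious one. Taking $i=N$ completes the proof. $\square$

We can now state the main result.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$, and suppose that*
$$K=\frac{L\Delta}{\varepsilon^2}\ge C,\qquad\frac1{\log K}\le\eta\le\frac12,\qquad n\ge C\eta^{-2}\log^2K.$$
*Call a function $p$ on $\mathbb R^n$ admissible if either*

*(a) $p$ is linear, of any magnitude, or*

*(b) $p\in C^2$, $\|\nabla^2p\|\le c\eta L$ everywhere, and $n\ge C\eta^{-2}\log^3K$.*

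*There are a fixed quadratic form $q$ with $c\eta LI\preceq\nabla^2q\preceq LI$ and a random $C^\infty$ function $h$ with $0\le h\le\Delta$ such that $f=q-h$ always has an $L$-Lipschitz gradient. For every admissible $p$ and every local algorithm, the following hold with probability at least $1-1/K$:*

*(i) none of the first $cK^{1-\eta}$ query points satisfies $\|\nabla(f+p)(x)\|\le\varepsilon$;*

*(ii) $f+p$ has exactly one stationary point. It is the global minimizer, and the Hessian there is at least $c\eta LI$. In particular, the KL exponent there is $1/2$.*

*Proof.* Put $c_0=\varepsilon_0^2/L_0$, and let $J$ be the largest integer with $12\cdot2^{(1+\eta)J}\le c_0K$. For $C$ large, $J\ge1$. Use the construction of Sect. 3.2 with $\delta=\eta/2$ and $m=\lfloor n/(2J+1)\rfloor$. By (7) and the choice of $J$,
$$w_J\le c_0K,\qquad cK^{1-\eta}\le N\le K,\qquad J\le\log_2K.$$

Rescale $q$ and $h$ by the map
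$$\varphi\mapsto\frac L{L_0}\Lambda^2\varphi(\cdot/\Lambda),\qquad\Lambda=\frac{L_0\varepsilon}{L\varepsilon_0}.$$
It multiplies Hessians by $L/L_0$, gradients by $\varepsilon/\varepsilon_0$, and values by $\Delta/(c_0K)$. Lemma 3.4 gives the stated properties of $q$, $h$ and $f$. For $c$ small, the inverse map sends every admissible $p$ to a function that satisfies the hypothesis of Lemma 3.5.

Lemmas 3.5 and 3.6 now give (i) and (ii), except with probability at most

$$M_p(A+1)e^{-m/(32A^2)}+N^2e^{-m/(2A^2)}. \tag{16}$$

Here $A=480B/\eta\le480B\log K$. In case (a), $M_p\le K$ and $m/A^2\ge C'\log K$. In case (b), $\log M_p=O(\log^2K)$ and $m/A^2\ge C'\log^2K$. In both cases $C'$ can be made arbitrarily large by increasing $C$, so (16) is at most $1/K$. $\square$

The law of $f$ does not depend on $p$. We may therefore fix $f$ and let $p$ be random, which is the order required in smoothed analysis.

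**Corollary 3.8** (Smoothed lower bound). *Under the hypotheses of Theorem 3.7, fix a local algorithm and any probability distribution on admissible perturbations. There is a deterministic $f=q-h$ with the stated properties for which (i) and (ii) hold with probability at least $1-1/K$ over the perturbation and the seed.*

*In particular, if $n\ge C\log^4K$, then for every distribution of the tilt and every local algorithm there is such an $f$ on which the algorithm needs at least $cL\Delta/\varepsilon^2$ queries, with probability at least $1-1/K$.*

*Proof.* Draw $h$ independently of the perturbation and the seed. The total failure probability is at most $1/K$, so by Fubini's theorem some value of $h$ has conditional failure probability at most $1/K$. For the last statement take $\eta=1/\log K$, so that $K^{1-\eta}=K/e$. $\square$

*Remark 3.9.* The order $L\Delta/\varepsilon^2$ is optimal. For every tilt, the explicit point $x^0=(\nabla^2q)^{-1}b$ satisfies $F_b(x^0)-\inf F_b\le\Delta$, because $0\le h\le\Delta$. After normalizing $L=1$, Lemma 3.1 shows that Algorithm 1 succeeds from this point within $1+64K/\gamma$ iterations. For fixed $\gamma$, it is thus optimal up to a constant factor on this class, under every distribution of tilts.

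## 4 Application to Gaussian tilts

We compare the two bounds when all parameters other than $n$ and $\varepsilon$ are fixed. For $a\in(0,1]$, let $\mathcal F_a$ be the class of $f\in C^\infty(\mathbb R^n)$ with 1-Lipschitz gradient such that
$$f(x)\ge f(0)-1+\tfrac a2\|x\|^2\qquad\text{for all }x.$$
Take $g=0$ and $b\sim\mathcal N(0,I/n)$, so that the tilt has norm of order one. Let $Q_a(n,\varepsilon)$ be the least number of queries with which some local algorithm finds an $\varepsilon$-stationary point of $F_b$ with probability at least 1/2, for every $f\in\mathcal F_a$.

**Corollary 4.1.** *For every $\eta\in(0,1/2]$ there are $a,c_\eta,C_\eta>0$ such that, for all $n\ge1$ and $\varepsilon\in(0,1/2]$,*
$$c_\eta\min\big\{\varepsilon^{-2+2\eta},\,e^{c_\eta\sqrt n}\big\}\le Q_a(n,\varepsilon)\le C_\eta\min\big\{\varepsilon^{-2},\,e^{C_\eta n}\log(1/\varepsilon)\big\}.$$

*Proof.* Take $a=c\eta$ with $c$ small, so that the functions of Theorem 3.7 with $L=\Delta=1$ belong to $\mathcal F_a$. Let $K=\min\{\varepsilon^{-2},e^{c\eta\sqrt n}\}$. If $K$ exceeds a constant depending on $\eta$, then Corollary 3.8 at accuracy $K^{-1/2}\ge\varepsilon$ gives the lower bound. Otherwise that bound is trivial for small $c_\eta$.

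For the upper bound, run Algorithm 1 from the origin with $\nu=\bar\beta=0$. With probability at least 3/4 we have $\|b\|\le2$. In that case the initial gap is at most $3/a$, and the iterates stay in the ball of radius $D=5/a$. The first term follows from Lemma 3.1. The second follows from Theorem 3.2(i), since $Y\le4\,\mathbb EY$ with probability at least 3/4. $\square$

Now take $n$ of order $\log^2(1/\varepsilon)$. It follows that for every $r<2$ there is a fixed $a>0$ for which no bound $\operatorname{poly}(n)\,\varepsilon^{-r}$ holds. In particular, a bound polynomial in $n$ and $\log(1/\varepsilon)$ is impossible. On the other hand, if $n=o(\log(1/\varepsilon))$, then $Q_a(n,\varepsilon)=\varepsilon^{-o(1)}$.

## 5 Conclusions

For almost every tilt, bounded runs of the inexact proximal gradient algorithm with extrapolation converge linearly, without a KL hypothesis. This generic rate does not improve the oracle complexity once the dimension is polylogarithmic in $L\Delta/\varepsilon^2$. The complexity remains of order $L\Delta/\varepsilon^2$ under every distribution of tilts, even for problems whose only stationary point is a nondegenerate minimizer.

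The hard functions depend on $\varepsilon$, as Theorem 3.2 shows they must, and we do not bound their third derivatives uniformly. The lower bound therefore does not apply to classes with a fixed Hessian Lipschitz constant, or to the explicit quadratic programs tested in [1]. It remains open whether the dependence on dimension in Corollary 4.1 is $e^{\Theta(\sqrt n)}$, $e^{\Theta(n)}$, or in between.
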